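# HOW FAR MUST LOCAL POLICY ITERATION LOOK? COMPLEXITY AND TRUNCATION OF CONTROLLED QUASI-BIRTH-DEATH PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local policy iteration treats an infinite-state Markov decision process (MDP) by optimizing actions on a finite set of states. We study how large that set must be, and how hard the problem is for any method, for controlled quasi-birth-death processes. We prove that approximating the optimal value is PSPACE-complete under three criteria: discounted reward with the discount factor in binary, termination probability with the tolerance in binary, and average reward when every stationary policy reaches a fixed state in finite expected time. Under the last assumption, exponentially many levels suffice and can be necessary. Without it, no elementary bound holds. We construct a process with $4n+5$ phases that is stable under every policy and has optimal average reward one. Started from a level-independent policy, local policy iteration earns at most one half unless its set reaches a level given by a tower of exponentials of height $n$.

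## 1 INTRODUCTION

An MDP with infinitely many states is usually solved by restricting the optimization to finitely many of them; see Sennott (1999). Tang et al. (2024) propose local policy iteration for this purpose. It improves the policy on a finite set $S_0$, keeps the initial policy elsewhere, and evaluates policies by the COSIMLA method of Zheng et al. (2022). Their bound on the loss against the global optimum does not in general vanish as $S_0$ grows. This leaves two questions. How large must $S_0$ be? Can another method avoid working with a set of that size?

We study these questions for controlled quasi-birth-death (QBD) processes. A QBD describes one queue together with a finite phase, and it extends the homogeneous birth-death chain. Without control, its termination probabilities can be approximated in polynomial time (Stewart et al. 2015). With control, the model is also called a one-counter MDP (Brázdil et al. 2010).

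Brázdil et al. (2013) approximate the maximal termination probability in exponential time, using an exponential truncation level. We know of no earlier hardness result for that approximation problem. For expected termination time, Brázdil et al. (2012) give an exponential-time algorithm and prove NP-hardness. Göller and Lohrey (2010) prove that it is PSPACE-hard to decide whether an undiscounted reachability value equals one. Ajdarów et al. (2025) study policies with concise interval descriptions. Among related models, exact finite-horizon optimization with a binary horizon (Balaji et al. 2019) and the control of queueing networks (Papadimitriou and Tsitsiklis 1999) are complete for exponential time.

In this work, we first settle the complexity of approximation for three criteria. The problem is PSPACE-complete for discounted reward with a binary discount factor, for termination probability with a binary tolerance, and for average reward under a recurrence assumption. For termination, this improves the exponential-time bound to polynomial space and supplies the matching lower bound.

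We then show that the recurrence assumption cannot be replaced by stability. Without it, the truncation level needed for average reward can be non-elementary in the size of the model, even though the queue has geometric tails under every policy. The same holds for terminating in a designated phase, so the exponential truncation bound of Brázdil et al. (2013) has no elementary analogue for that objective. To our knowledge, no non-elementary lower bound of this kind was known.

Section 2 gives the setting. Section 3 contains the complexity results, and Section 4 the non-elementary lower bound. Section 5 illustrates that bound, and Section 6 concludes. Proofs are in Appendix A.

## 2 PROBLEM SETTING FOR CONTROLLED QBDS AND LOCAL POLICIES

A controlled QBD has a finite phase set $\Phi$, a finite action set, and state space $S=\Phi\times\{0,1,2,\dots\}$. We write $X_t=(J_t,L_t)$ for the phase and level at time $t$. At a level $\ell\ge1$, action $a$ moves $(q,\ell)$ to $(q',\ell+d)$ with probability $p(q',d\mid q,a)$, where $d\in\{-1,0,1\}$. A second kernel, with $d\in\{0,1\}$, applies at level $0$. The reward $r\in[0,1]$ depends on the phase, the action, and whether the level is zero.

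All data are rational and written in binary, and $\sigma$ denotes their total length. Policies may be randomized and history dependent. By a *stationary* policy we mean a deterministic stationary one.

Fix a state $z$ at level $0$, and let $r_t$ be the reward at time $t$. The three criteria are

$$v_\gamma^\pi=(1-\gamma)\,\mathbb E_z^\pi\sum_{t\ge0}\gamma^t r_t,\qquad g^\pi=\liminf_{T\to\infty}\frac1T\,\mathbb E_z^\pi\sum_{t<T}r_t,\qquad h^\pi(q,\ell)=\mathbb P^\pi_{(q,\ell)}(L_t=0\text{ for some }t).$$

Their suprema over policies are $v_\gamma^*$, $g^*$ and $h^*(q,\ell)$. To *approximate* one of them is to compute it within a given additive tolerance $\varepsilon\in(0,1)$. The numbers $\gamma$, $\ell$ and $\varepsilon$ are written in binary.

**Definition 1** A stationary policy is *$N$-local* if its action at levels above $N$ depends only on the phase.

If local policy iteration starts from a level-independent policy and $S_0$ lies in levels $0,\dots,N$, then every iterate is $N$-local. A bound on $N$-local policies therefore applies however accurately the policies are evaluated.

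**Assumption 1** Under every stationary policy and from every state, $\inf\{t\ge1:X_t=z\}$ has finite mean.

Assumption 1 holds if every stationary policy induces an irreducible positive recurrent chain. This is the irreducible form of the recurrence condition in Section 4 of Tang et al. (2024).

## 3 THE COMPLEXITY OF APPROXIMATING THE OPTIMAL VALUE

### 3.1 Hardness

**Theorem 1** The following hold for controlled QBDs with two actions.

(a) It is PSPACE-hard to distinguish $v_\gamma^*=1$ from $v_\gamma^*\le1/4$, and to distinguish $g^*=1$ from $g^*\le1/4$. Both statements hold for processes satisfying Assumption 1.

(b) Approximating $h^*(q,1)$ is PSPACE-hard.

(c) For every $n\ge2$ there are a process satisfying Assumption 1 and a discount factor, both of size polynomial in $n$, such that $v_\gamma^*=g^*=1$ while $v_\gamma^\pi,g^\pi\le1/4$ for every $N$-local $\pi$ with $N<2^{n-1}$.

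The proof plays a quantified Boolean formula as a game against nature (Papadimitriou 1985) and stores the assignment in the binary digits of the level. Properties of the level are tested through circuits over its residues, an idea we take from Göller and Lohrey (2010).

Two further ingredients make the reduction robust to approximation. First, the controller's claims about the level are audited only rarely, which keeps the gap inverse exponential although a play is exponentially long. Second, a telescoping system of leaks carries this gap over to plain termination, where the final phase cannot be rewarded.

**Remark 1** The binary discount factor matters. If $1/(1-\gamma)$ is polynomially bounded, then polynomially many levels suffice and linear programming approximates $v_\gamma^*$ in polynomial time. Part (b) uses an exponentially small tolerance.

### 3.2 Exponential Local Sets and Polynomial Space

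Under discounting, $N=\lceil(1-\gamma)^{-1}\ln(1/\varepsilon)\rceil$ levels suffice, because the level rises by at most one per step. Average reward is more delicate, since Assumption 1 gives no numerical bound on return times.

**Theorem 2** Under Assumption 1, there is an $N\le2^{\mathrm{poly}(\sigma)}(1+\ln(1/\varepsilon))$ with the following property. However stationary actions are fixed above level $N$, the actions at levels $0,\dots,N$ can be chosen so that $g^\pi\ge g^*-\varepsilon$.

By Theorem 1(c), the exponential dependence on the model cannot be removed. The truncated model need not be stored, however.

**Theorem 3** The values $v_\gamma^*$ and $h^*(q,\ell)$ can be approximated in polynomial space. So can $g^*$, under Assumption 1. With Theorem 1, all three approximation problems are PSPACE-complete.

Each problem reduces to maximizing the probability of absorption in a state *win* rather than a state *lose*, on exponentially many levels. Algorithm 1 guesses a policy and evaluates it in one pass, using the subtraction-free elimination of Grassmann et al. (1985). Savitch's theorem then removes the guessing.

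**Algorithm 1: Level-by-Level Elimination (Nondeterministic)**

*Input:* a model on levels $0,\dots,N$ with absorbing states *win* and *lose*, and an initial state.

1. Add a source state with weight $1$ on the initial state. Guess the actions at level $N$.
2. For $\ell=N,N-1,\dots,0$:
   1. If $\ell\ge1$, guess the actions at level $\ell-1$. The transition probabilities of guessed actions, without self-loops, are the weights $w(x,y)$.
   2. For each state $x$ at level $\ell$, set $w(x,\textit{lose})=1$ if $x$ has no outgoing weight. Then delete $x$, after updating all remaining pairs $u\ne y$ in floating point by
   $$w(u,y)\leftarrow w(u,y)+\frac{w(u,x)\,w(x,y)}{\sum_{y'}w(x,y')}.$$

*Output:* the fraction of the source's weight that lies on *win*.

## 4 LOCAL POLICIES WITHOUT A COMMON RECURRENT STATE

We now drop Assumption 1 but keep the queue stable. For an integer $K\ge1$, define

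$$T_0(K)=0,\qquad T_j(K)=K\,2^{T_{j-1}(K)}.$$

Thus $T_n(1)$ runs through $1,2,4,16,65536,\dots$

**Theorem 4** For every $n\ge1$ there is a controlled QBD with $4n+5$ phases, two actions, and transition probabilities that are multiples of $4^{-n-1}$, with the following properties.

(a) Under every policy, the expected time to reach level $0$ from level $\ell$ is at most $2\ell+n+2$. From level $1$, the probability of reaching level $N$ before level $0$ is at most $3^{1-N}$.

(b) $g^*=1$.

(c) For every integer $K\ge1$, every $N$-local policy with $N<T_n(K)$ has $g^\pi\le K/(K+1)$. Moreover, $v_\gamma^*\le K/(K+1)+\gamma^{T_n(K)}$.

The process has two absorbing states, one good and one bad. The controller repeatedly launches an attempt from a level of its choice. Almost every attempt ends in a restart, so only the ratio of two very small probabilities matters.

An attempt can pass through $n$ stages. Suppose stage $j-1$ is worth entering only above level $T$. Waiting for that level leaves the winning probability of stage $j$ behind its losing probability by a factor of about $2^{-T}$ or less. The stage recovers this deficit only linearly in the level, so it is worth entering only above level $2^T$.

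**Remark 2** Fix $n$, and let $\log_2^{(k)}$ be the $k$-fold iterated logarithm. For large $N$, taking $K=\lfloor\log_2^{(n-1)}N\rfloor+1$ shows that every $N$-local policy satisfies

$$g^*-g^\pi\ge\frac1{2+\log_2^{(n-1)}N}.$$

Hence no fixed iterated logarithm bounds the convergence rate of truncation over all stable controlled QBDs.

The phenomenon does not need a reflecting boundary. In *selective termination* (Brázdil et al. 2010), the process stops at level $0$ and succeeds if it is then in a designated phase.

**Corollary 5** For every $n\ge1$ there is a selective termination problem with $4n+2$ phases, started at level $1$, whose value is $1$. For every integer $K\ge1$, every policy for it succeeds with probability at most

$$\frac K{K+1}+\mathbb P\Big(\sup_tL_t>T_n(K)\Big).$$

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the bound of Theorem 4. Its entries come from the formula for $T_n(K)$, not from simulation. In every row, the level has a geometric tail with ratio at most $1/3$, so a truncation chosen by tail probabilities would use only a few dozen levels.

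Table 1: Lower bounds on $N$ for an $N$-local policy, when the optimal average reward is 1.

| $n$ | Phases | To earn more than $1/2$ | To earn more than $3/4$ |
|---|---|---|---|
| 2 | 13 | $2$ | $24$ |
| 3 | 17 | $4$ | $3\cdot2^{24}$ |
| 4 | 21 | $16$ | more than $2^{50{,}000{,}000}$ |
| 6 | 29 | $2^{65536}$ | $T_6(3)$ |

## 6 CONCLUSION

For controlled QBDs, approximating the optimal value is PSPACE-complete under binary discounting, for termination with a binary tolerance, and for average reward under Assumption 1. Under that assumption, exponential local sets are sufficient and can be necessary. Stability alone gives no elementary bound on the local set.

Theorem 4 concerns policies and truncations, and it is not a running-time lower bound for all algorithms. We have not proved that a tower of exponentials always suffices. Whether $g^*$ can be approximated by any algorithm without Assumption 1 remains open.

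## A PROOFS OF THEOREMS

### A.1 Proof of Theorem 1

We reduce from the truth of a quantified Boolean formula $\mathsf Q_nx_n\cdots\mathsf Q_1x_1\,\psi(x_1,\dots,x_n)$ with $n\ge2$. This problem is PSPACE-complete (Stockmeyer and Meyer 1973).

**Tests.** Let $M\ge2^n$ be the product of the first $n$ primes. For $\ell\ge1$, put $x(\ell)=(\ell-1)\bmod M$, and let $x_i(\ell)$ be its binary digit of weight $2^{i-1}$. We use the predicates

$$[x(\ell)\ne2^n-1],\qquad[x_i(\ell)=0],\qquad[x_i(\ell)=1],\qquad\psi(x_1(\ell),\dots,x_n(\ell)).$$

By the Chinese remainder theorem, each is computable in polynomial time from the residues of $\ell$ modulo these primes. We can therefore build circuits for them in polynomial time, whose inputs are the indicators $[\ell\equiv k\bmod p]$. Push all negations to the inputs, and replace each negated indicator by the OR of the other indicators for the same prime. The circuits then contain only binary AND and OR gates, say $s$ in total.

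Each gate becomes a phase that moves to one of its two inputs without changing the level. The controller chooses the input of an OR gate, and a fair coin chooses that of an AND gate. Each indicator becomes a phase $(p,k)$, which moves to $(p,k-1\bmod p)$ and lowers the level by one.

Reaching level $0$ in a phase $(p,k)$ with $k\ne0$ is a *failure*. Let $f(q,\ell)$ be the minimal probability, from $(q,\ell)$, that the first visit to level $0$ is a failure. Induction over the gates shows that $f=0$ at a gate that is true at $\ell$, and $f\ge2^{-s}$ at a gate that is false. To *test* a predicate is to move to its output gate.

**Rounds.** Put $\delta=2^{-n-2}$ and add the following phases. The level is unchanged unless stated otherwise.

- *up*: with probability $1-\delta$, raise the level and stay. Otherwise move to *top*.
- *top*: the action *skip* tests $[x\ne2^n-1]$. The action *play* moves to $\textit{choose}_n$.
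- $\textit{choose}_i$, for $i\ge1$: move to $\textit{choose}_{i-1}$ or to $\textit{wait}_i$. The controller decides if $\mathsf Q_i=\exists$, and a fair coin decides otherwise.
- $\textit{wait}_i$: the action *down* tests $[x_i=1]$ with probability $\delta$, and otherwise lowers the level and stays. The action *stop* tests $[x_i=0]$ with probability $\delta$, and otherwise moves to $\textit{choose}_{i-1}$.
- $\textit{choose}_0$: test $\psi$.

A round starts at $(\textit{up},1)$ and ends at level $0$. The level $\Lambda$ at which it enters *top* satisfies $\mathbb P(\Lambda=k)=\delta(1-\delta)^{k-1}$. A round takes at most $2\Lambda+s+2n+2$ steps.

Suppose that $x(\ell)<2^n$ and that digits $1,\dots,i$ of $x(\ell)$ are all one. In $\textit{wait}_i$, the only sequence of actions that risks no false test is *down*, repeated $2^{i-1}$ times, followed by *stop*. This sequence changes digit $i$ to zero and leaves all other digits as they were.

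If the formula is true, the controller plays exactly when $x(\ell)=2^n-1$. It then follows a winning strategy for the formula and uses the sequence above in each waiting phase. Every test is true, so no round fails.

Suppose that the formula is false. Put $\kappa=\delta2^{-s}$ and

$$f_i=\kappa\,2^{-i}(1-\delta)^{2^{i+1}}.$$

We claim that $f(\textit{choose}_i,\ell)\ge f_i$ whenever $\ell\le2^n$, digits $1,\dots,i$ of $x(\ell)$ are one, and digits $i+1,\dots,n$ make the remaining formula false. The case $i=0$ follows from the test of $\psi$.

Let $i\ge1$. If $x_i=1$ leaves a false formula, then $f(\textit{choose}_{i-1},\ell)\ge f_{i-1}$. If $x_i=0$ leaves a false formula, consider $\textit{wait}_i$. The first departure from the sequence above causes failure with conditional probability at least $\kappa\ge f_{i-1}$. The sequence has at most $2^i$ actions, and each avoids a test with probability $1-\delta$. Hence

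$$f(\textit{wait}_i,\ell)\ge(1-\delta)^{2^i}f_{i-1}.$$

For an existential quantifier both values of $x_i$ leave a false formula. For a universal quantifier at least one does, and it is chosen with probability $1/2$. So $f(\textit{choose}_i,\ell)\ge\frac12(1-\delta)^{2^i}f_{i-1}=f_i$, which proves the claim.

Skipping at level $2^n$ leads to a false test. Since $(1-\delta)^{2^{n+1}}\ge1/2$, we obtain $f(\textit{top},2^n)\ge f_n\ge\kappa2^{-n-1}$. Also $\mathbb P(\Lambda=2^n)\ge\delta/2$. Under every policy, a round therefore has $\Lambda=2^n$ and fails with probability at least

$$\xi=\delta^2\,2^{-s-n-2}.\tag{1}$$

**Part (a).** Add phases *start* and *broken*, which lower the level when it is positive. Let $z=(\textit{start},0)$ move to $(\textit{up},1)$. A failure leads to $(\textit{broken},0)$. That state is repaired, meaning that it moves to $z$, with probability $\beta$ per step. Every other state at level $0$ moves to $z$. The reward is $0$ at $(\textit{broken},0)$ and $1$ elsewhere. Assumption 1 holds.

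Put $C=2/\delta+s+2n+4$, $\beta=\xi/(8C)$ and $\gamma=1-\beta$. These numbers have polynomially many bits. If the formula is true, then $v_\gamma^*=g^*=1$.

Suppose it is false. A round together with its two boundary steps has mean length at most $C$. By (1), the expected time from a visit to $z$ until the next breakdown is at most $C/\xi$, whatever the past. The expected number of repairs in $T$ steps is at most $\beta T$. The expected reward in $T$ steps is thus at most $(1+\beta T)C/\xi$, so $g^*\le1/8$. Discounting replaces $T$ by an independent lifetime of mean $1/\beta$, which gives $v_\gamma^*\le2\beta C/\xi=1/4$.

**Part (b).** Use a single round, and add a phase in which the level rises forever. Put $\omega(q)=1-\delta$ for $q=(p,k)$ with $k\ne0$, and $\omega(q)=1$ for all other phases. Retain each transition from $q$ to $q'$ with increment $d\in\{0,-1\}$ with probability

$$(1-\delta)^{-d}\,\frac{\omega(q')}{\omega(q)}.$$

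Otherwise divert it to the new phase, with the level unchanged. This number is at most one, because $d=0$ occurs only when $\omega(q)=1$.

Along a round, the retention probabilities multiply to $(1-\delta)^\Lambda(1-\delta\,\mathbf 1\{\text{failure}\})$. Let $c=\mathbb E(1-\delta)^\Lambda=(1-\delta)/(2-\delta)$. If the formula is true, then $h^*(\textit{up},1)=c$. If it is false, (1) gives $h^*(\textit{up},1)\le c-\delta\xi/2$. The gap has polynomially many bits.

**Part (c).** Apply part (a) to the true formula $\exists x_n\cdots\exists x_1\,\neg x_n$. Let $\pi$ be $N$-local with $N<2^{n-1}$, and condition on $\Lambda=2^n$. If $\pi$ skips or sets $x_n=1$, it fails with probability at least $f_n$. Otherwise it enters $\textit{wait}_n$, where the correct actions are *down* at level $2^n$ and *stop* at level $2^{n-1}$. It uses one action at all levels above $N$, so it fails with probability at least $\kappa/2\ge f_n$. Thus (1) holds for $\pi$, and the bounds in part (a) apply. $\square$

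### A.2 Proof of Theorem 2

**Step 1: a drift condition.** Consider the linear program that maximizes $\eta$ over $\eta\in\mathbb R$ and $b:\Phi\to\mathbb R$, subject to

$$\sum_{q',d}p(q',d\mid q,a)\,\big(d+b(q')\big)\le b(q)-\eta\qquad\text{for all }q,a.\tag{2}$$

By duality, its value is minus the largest mean increment over all stationary phase-action frequencies. The extreme frequencies come from closed classes of phases under level-independent stationary policies (Puterman 1994, Chapters 8 and 9).

Suppose such a class had mean increment $\mu\ge0$. Poisson's equation gives a function $b'$ on the class for which $L_t+b'(J_t)-\mu t$ is a martingale with bounded increments, up to the first visit to level $0$. That visit has finite mean time by Assumption 1. Optional stopping gives $\ell+b'(q)\le\max b'$ for every initial level $\ell$, which is impossible.

So the optimal $\eta$ lies in $(0,1]$. A rational linear program has an optimal solution of polynomial bit length. After adding a constant to $b$, we may assume that $0\le b\le H$ and that $H,1/\eta\le2^{\mathrm{poly}(\sigma)}$.

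Put $\Psi_t=L_t+b(J_t)$. By (2), the mean time to reach level $0$ from level $\ell$ is at most $(\ell+H)/\eta$. Put $D=H+1$ and $\theta=\eta/(2D^2)$. At positive levels, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E\big[e^{\theta(\Psi_{t+1}-\Psi_t)}\mid\text{past}\big]\le1-\theta\eta/2.$$

After a step from level $0$, we have $e^{\theta\Psi_{t+1}}\le2$. Hence, under every policy,

$$\sup_t\mathbb E_z\,e^{\theta L_t}\le C_1:=\frac4{\theta\eta}.\tag{3}$$

**Step 2: a bound on return times.** Put $N_0=4^{|\Phi|}+1$. We claim that, under every stationary policy, every state $x$ at level $0$ has a path of positive probability to $z$ within levels $0,\dots,N_0$.

Suppose not. Let $Y$ be the set of states reachable from $x$ within these levels, and let $Y_\ell\subseteq\Phi$ be its slice at level $\ell$. Then $z\notin Y$, and every state of $Y$ below level $N_0$ has an action that keeps the process in $Y$. By the pigeonhole principle, $(Y_i,Y_{i+1})=(Y_j,Y_{j+1})$ for some $0\le i<j<N_0$.

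Define $Y'_\ell=Y_\ell$ for $\ell\le j+1$, and $Y'_\ell=Y'_{\ell-(j-i)}$ for larger $\ell$. Any three consecutive slices of $Y'$ equal $(Y_{k-1},Y_k,Y_{k+1})$ for some $1\le k\le j$. Since the kernel is the same at all positive levels, some stationary policy keeps the process in $Y'$ forever. But $x\in Y'$ and $z\notin Y'$, which contradicts Assumption 1.

Put $R_0=|\Phi|(N_0+1)$. From level $0$, the chain therefore hits $z$ within $R_0$ steps with probability at least $2^{-\sigma R_0}$. If it does not, it returns to level $0$ in mean time at most $(R_0+H)/\eta$. Repeating this trial shows that $\tau=\inf\{t\ge0:X_t=z\}$ satisfies, under every stationary policy,

$$\mathbb E_{(q,\ell)}\tau\le B(\ell+1),\qquad\ln B\le2^{\mathrm{poly}(\sigma)}.\tag{4}$$

**Step 3: comparison with discounting.** For a stationary $\pi$, let $u(x)=\mathbb E_x\sum_{t<\tau}(r_t-g^\pi)$. Then $u(z)=0$ and $r-g^\pi=u-P^\pi u$. At $z$, the latter identity is the regenerative formula for $g^\pi$. Summation by parts gives

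$$v_\gamma^\pi-g^\pi=-(1-\gamma)^2\sum_{t\ge0}\gamma^t\,\mathbb E_zu(X_{t+1}).$$

By (3), (4) and $\theta(\ell+1)\le e^{\theta\ell}$,

$$|v_\gamma^\pi-g^\pi|\le(1-\gamma)B_1,\qquad B_1=BC_1/\theta.\tag{5}$$

The discounted optimum is attained by a stationary policy. So (5) shows that $v_\gamma^*$ converges, as $\gamma\uparrow1$, to the supremum of $g^\pi$ over stationary policies. For an arbitrary policy, the Abelian inequality gives $g^\pi\le\liminf_{\gamma\uparrow1}v_\gamma^\pi$. That supremum is therefore $g^*$, and $|v_\gamma^*-g^*|\le(1-\gamma)B_1$.

**Step 4: truncation.** Choose

$$E=\lceil\log_2(4B_1/\varepsilon)\rceil,\qquad\gamma=1-2^{-E},\qquad N=\big\lceil\theta^{-1}\ln(2^{E+1}C_1/\varepsilon)\big\rceil.\tag{6}$$

Both $E$ and $N$ are at most $2^{\mathrm{poly}(\sigma)}(1+\ln(1/\varepsilon))$.

Interpret $v_\gamma^\pi$ as a winning probability: at each step the process stops with probability $1-\gamma$, and it then wins with probability equal to the current reward. By (3), under every policy the level exceeds $N$ before stopping with probability at most

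$$\sum_{t\ge0}\gamma^tC_1e^{-\theta N}\le\varepsilon/2.\tag{7}$$

Let $\pi$ use discount-optimal actions at levels up to $N$, and the prescribed actions above. Then $v_\gamma^\pi\ge v_\gamma^*-\varepsilon/2$. Step 3 gives $g^\pi\ge g^*-\varepsilon$. $\square$

### A.3 Proof of Theorem 3

**Reduction to absorption.** For $v_\gamma^*$, use the winning probability from Step 4 above, with $N=\lceil(1-\gamma)^{-1}\ln(1/\varepsilon)\rceil$. Send every move above level $N$ to *lose*. This changes the optimum by at most $\varepsilon$.

For $g^*$, do the same with the parameters (6), computed from the a priori bounds on $B_1$, $C_1$ and $1/\theta$. By Step 3 and (7), the error is at most $\varepsilon$.

For termination, we use the following result of Brázdil et al. (2013, Section 3). There is a rational vector $\nu$, computable in polynomial time, such that $0\le h^*(q,\ell)-\nu(q)\le\varepsilon$ whenever $\ell\ge N$, where $N=2^{\mathrm{poly}(\sigma)}\lceil1+\ln(1/\varepsilon)\rceil$. If the initial level is at least $N$, output $\nu(q)$. Otherwise send level $0$ to *win*. Send each $(q',N)$ to *win* with probability $\nu(q')$, and to *lose* with the remaining probability. Again the error is at most $\varepsilon$.

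In each case we have a finite MDP with $R=O(|\Phi|(N+1))$ states, whose positive transition probabilities are at least $2^{-E'}$. Both $\log R$ and $\log E'$ are polynomial in the input length. Its maximal winning probability is attained by a stationary policy (Puterman 1994, Chapter 7).

**Exact elimination.** Fix the policy guessed by Algorithm 1. An exact elimination replaces the chain by its restriction to the remaining states, and preserves their winning probabilities. A state with no outgoing weight can never win, so directing it to *lose* is harmless.

While level $\ell$ is eliminated, the only modified rows are those of levels $\ell$ and $\ell-1$ and that of the source. Each has $O(|\Phi|)$ nonzero entries. The algorithm thus stores $O(|\Phi|^2)$ numbers.

**Rounding.** We follow the entrywise analysis of O'Cinneide (1993). Suppose every nonabsorbing state of a finite weighted chain can reach an absorbing state. Then each absorption probability is a ratio of two sums of products, and each product contains one outgoing weight of each nonabsorbing state (Freidlin and Wentzell 1984, Chapter 6, Section 3). States that cannot reach an absorbing state can first be made absorbing, which depends only on the support of the weights. Consequently, multiplying each weight by a factor in $[e^{-\alpha},e^\alpha]$ changes each absorption probability by a factor in $[e^{-2R\alpha},e^{2R\alpha}]$.

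Use mantissas of $m$ bits. The initial weights can be computed to this relative precision in polynomial space; in particular, $2^{-E}$ is stored through its exponent. The updates involve no subtraction. Each computed elimination is therefore an exact elimination followed by a perturbation with $\alpha=O(|\Phi|2^{-m})$. All these perturbations together change the winning probability by a factor $e^{O(R^2\alpha)}$. Taking $m=O(\log(R/\varepsilon))$ makes the error at most $\varepsilon$.

The exponents are also short. In exact arithmetic, a weight $w(u,y)$ is the probability that the next remaining state visited from $u$ is $y$. If positive, it lies between $2^{-E'R}$ and $1$. It is a nonnegative combination of absorption probabilities, with earlier weights as coefficients. The same perturbation bound therefore keeps its computed value within a factor of two. So exponents need $O(\log(E'R))$ bits.

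Algorithm 1 thus runs in nondeterministic polynomial space, and its largest possible output is within $\varepsilon$ of the truncated optimum. By Savitch (1970), deterministic polynomial space can decide whether some output exceeds a given threshold. Binary search, with $\varepsilon$ rescaled by a constant, completes the proof. $\square$

### A.4 Proof of Theorem 4

**Construction.** Put $\rho_j=4^{j-n-1}$ for $0\le j\le n$. The phases are *climb*, *drain*, *won*, *lost*, $G_0$, and $A_j,B_j,G_j,M_j$ for $1\le j\le n$. Table 2 gives the transitions at positive levels. Any probability not listed there leads to *drain*, with the level unchanged. For $j\ge1$, the phases $A_j,B_j,G_j$ also have an action *abort*, which leads to *drain* with the level unchanged.

Table 2: Transitions at positive levels, written as (new phase, increment).

| Phase | Action | Transition |
|---|---|---|
| *climb* | continue | $(\textit{climb},+1)$ w.p. $1/4$; $(\textit{climb},-1)$ w.p. $3/4$ |
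| *climb* | launch | $(G_n,0)$ |
| $G_j$, $j\ge1$ | go | $(B_j,0)$ w.p. $1/4$; $(M_j,0)$ w.p. $3/4$ |
| $B_j$ | go | $(B_j,-1)$ w.p. $\rho_j$; $(A_j,-1)$ w.p. $\rho_j$ |
| $A_j$ | go | $(A_j,-1)$ w.p. $\rho_j$; $(G_{j-1},-1)$ w.p. $\rho_j$ |
| $M_j$ | either | $(M_j,-1)$ w.p. $\rho_j$ |
| $G_0$ | either | $(G_0,-1)$ w.p. $\rho_0$ |
| *drain*, *won*, *lost* | either | same phase, increment $-1$ |

At level $0$, phase $G_0$ moves to $(\textit{won},0)$ and each $M_j$ moves to $(\textit{lost},0)$. These two states are absorbing. The state $z=(\textit{climb},0)$ moves to $(\textit{climb},1)$, and every other state at level $0$ moves to $z$. The reward is $1$ at $(\textit{won},0)$ and $0$ elsewhere. Thus $g^\pi$ is the probability of reaching $(\textit{won},0)$.

**Part (a).** While the process continues in *climb*, its mean increment is $-1/2$. If $\tau$ is the time at which it launches or reaches level $0$, then $\mathbb EL_\tau+\mathbb E\tau/2\le\ell$. From the launch onward, the level never rises, and at most $n+2$ steps leave it unchanged. This gives the bound $2\ell+n+2$. Also, $3^{L_t}$ is a supermartingale until level $0$ is reached, which gives the second bound.

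**The value of an attempt.** An *attempt* runs from a launch until *drain* is entered or level $0$ is reached. It *wins* if it ends at $(G_0,0)$, and it *loses* if it ends at some $(M_j,0)$. Fix $K$. Give payoff $1$ to a win, $-K$ to a loss, and $0$ to any other ending. Let $u(q,t)$ be the maximal expected payoff of an attempt that is in phase $q$ at level $t$.

An attempt has bounded length, so backward induction applies. It gives $u(G_0,t)=\rho_0^t$ and $u(M_j,t)=-K\rho_j^t$. For $j\ge1$, the values at $A_j,B_j,G_j$ vanish at level $0$, and for $t\ge1$,

$$\begin{aligned}
u(A_j,t)&=\rho_j\big(u(A_j,t-1)+u(G_{j-1},t-1)\big),\\
u(B_j,t)&=\rho_j\big(u(B_j,t-1)+u(A_j,t-1)\big),\\
u(G_j,t)&=\tfrac14\big(u(B_j,t)-3K\rho_j^t\big)_+.
\end{aligned}$$

The first two right sides are nonnegative, so aborting does not improve them.

Let $\alpha_j(t)$, $\beta_j(t)$ and $y_j(t)$ be these three values divided by $\rho_j^t$. Since $\rho_{j-1}/\rho_j=1/4$, we have $y_0\equiv1$ and

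$$\alpha_j(t)=\sum_{s=0}^{t-1}4^{-s}y_{j-1}(s),\qquad\beta_j(t)=\sum_{s=0}^{t-1}\alpha_j(s),\qquad y_j(t)=\tfrac14\big(\beta_j(t)-3K\big)_+.\tag{8}$$

We draw two conclusions from (8).

First, $y_j(t)>0$ for all large $t$. This holds for $j=0$. If it holds for $j-1$, then $\alpha_j$ is eventually bounded below by a positive constant, so $\beta_j(t)\to\infty$.

Second, writing $T_j=T_j(K)$, we have for every $j\ge1$

$$y_j(t)\le2^t\ \text{ for all }t,\qquad y_j(t)=0\ \text{ for }t\le T_j.\tag{9}$$

To see this, suppose that $y_{j-1}(s)\le2^s$ for all $s$, and that $y_{j-1}(s)=0$ for $s<T_{j-1}$. Both statements hold when $j=1$. Then

$$\alpha_j(t)\le\sum_{s\ge T_{j-1}}2^{-s}=2^{1-T_{j-1}},\qquad\beta_j(t)\le2t\,2^{-T_{j-1}}.$$

Hence $y_j(t)\le t/2\le2^t$. For $t\le T_j=K2^{T_{j-1}}$, we have $\beta_j(t)\le2K$, so $y_j(t)=0$. This proves (9) by induction.

**Part (b).** Choose $t$ with $y_n(t)>0$. Let the policy launch exactly at level $t$ and use maximizing actions during attempts. Each attempt wins with some probability $W$ and loses with some probability $W'$, where $W>KW'\ge0$. Each cycle from $z$ reaches level $t$ with the same positive probability, so attempts recur until one wins or loses. Therefore

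$$g^\pi=\frac W{W+W'}>\frac K{K+1}.$$

The process does not depend on $K$, and $K$ is arbitrary. So $g^*=1$.

**Part (c).** Call an attempt *low* if it is launched at a level at most $T_n(K)$. By (9), under any policy and given any past, a low attempt wins with at most $K$ times the probability that it loses. Summing over attempts gives

$$\mathbb P(\text{a low attempt wins})\le K\,\mathbb P(\text{a low attempt loses}).$$

These two events are disjoint, so

$$\mathbb P(\text{a low attempt wins})\le\frac K{K+1}.\tag{10}$$

Phase *climb* is entered only at level $0$, and the level rises by one at a time. An $N$-local policy therefore either never launches above level $N$, or launches on reaching $N+1$. If $N<T_n(K)$, all its attempts are low, and (10) bounds $g^\pi$.

Finally, an attempt that is not low starts after time $T_n(K)$. Such attempts contribute at most $\gamma^{T_n(K)}$ to $v_\gamma^\pi$. With (10), this proves the discounted bound. $\square$

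### A.5 Proof of Corollary 5

Modify the construction in Section A.4 as follows. Let *continue* raise the level with probability one. Identify *drain* with *climb*, and delete *won* and *lost*. Start at $(\textit{climb},1)$, stop at level $0$, and designate phase $G_0$. An attempt now ends on returning to *climb* or reaching level $0$. Reaching level $0$ in any phase other than $G_0$ counts as a loss.

Some terminal payoffs of an attempt have fallen from $0$ to $-K$, and none has risen. So low attempts still have value at most zero, and (10) holds. This gives the stated bound.

For the value, let the controller abort in $A_j$ and $B_j$ at level $1$. The new losses then never occur, and (8) holds with both sums starting at $s=1$. As before, $y_n(t)>0$ for all large $t$. After each restart, the controller climbs back to such a level $t$ and launches again. It succeeds with probability greater than $K/(K+1)$. Since $K$ is arbitrary, the value is $1$. $\square$
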